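# Dimension-Free Higher Differentiability of Nuclear Norm and Mixed Norm Regularization Paths under Restricted Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of well-conditioned penalized problems depend Lipschitz continuously on the regularization parameter. We prove that for the nuclear norm and for mixed $\ell_1$-$\ell_2$ norms they have a fractional order of smoothness greater than one, uniformly in the dimension. Suppose that the solutions of a least squares problem have rank at most $r$ for $\lambda\in[\lambda_0,2\lambda_0]$, and that the forward operator has condition number $\kappa$ on elements of rank at most $4r$. Then the solution path and the $\tau$-$\lambda$ curve, which relates constraint and penalizer, have $1+c/\kappa$ derivatives in $L^2$. Here $c>0$ is an absolute constant, and the bounds depend neither on the dimension nor on $r$. The order $1/\kappa$ is optimal. The result extends to data terms with a uniformly positive definite, Lipschitz continuous Hessian. The proof rests on a new inequality for complementary curves of positive semidefinite matrices. This inequality also shows that, for small $\alpha>0$, the matrix absolute value increases the Sobolev seminorm of order $1+\alpha$ by at most a factor $1+C\alpha$, whatever the matrix size.

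## 1 Introduction

We study how the common solutions of the constrained problem

$$(P_{1,\tau})\qquad \operatorname*{argmin}_{x\in\mathcal X}\ \{\varphi(Hx)\quad\text{subject to}\quad\Psi(x)\le\tau\}$$

and the penalized problem

$$(P_{2,\lambda})\qquad \operatorname*{argmin}_{x\in\mathcal X}\ \{\varphi(Hx)+\lambda\Psi(x)\}$$

depend on the parameter. Throughout, $\mathcal X$ is the space of real block diagonal matrices with blocks of fixed, possibly rectangular, sizes. The operator $H:\mathcal X\to\mathbb R^n$ is linear, and $\Psi$ is the sum of the singular values. One block gives the nuclear norm, column blocks give the mixed $\ell_1$-$\ell_2$ norm, and scalar blocks give the $\ell_1$ norm. In the last two cases the rank of $x$ is the number of nonzero blocks. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

A solution $\hat x(\lambda)$ of $(P_{2,\lambda})$ solves $(P_{1,\tau})$ for $\tau=\Psi(\hat x(\lambda))$. Ciak, Shafei and Steidl [8] gave conditions under which this relation is a continuous, decreasing bijection. They showed that it need not be differentiable, and computed it for several imaging models by solving the problem on a fine parameter grid. This raises the question of how smooth the curve and the underlying path $\hat x$ are, and hence how accurately a grid describes them. Since images are large, a useful answer must not depend on the dimension.

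We answer this question as follows. Let $\varphi=\frac12\|\cdot-b\|^2$, let $\operatorname{rank}\hat x(\lambda)\le r$ on $[\lambda_0,2\lambda_0]$, and assume that

$$\sigma_-\|v\|\le\|Hv\|\le\sigma_+\|v\|\qquad\text{for all }v\in\mathcal X\text{ with }\operatorname{rank}v\le4r, \tag{1}$$

where $\sigma_->0$. Set $\kappa:=\sigma_+/\sigma_-$ and $x(t):=\hat x(t\lambda_0)$. Then

$$\int_1^2\!\!\int_1^2\frac{\|x'(t)-x'(s)\|^2}{|t-s|^{1+2\alpha}}\,dt\,ds\le C\kappa^5\frac{\|b\|^2}{\sigma_-^2},\qquad\alpha=\frac c\kappa,$$

with absolute constants $c,C>0$. Consequently, $N$ solutions determine the path up to an error of order $N^{-1-\alpha}$, whereas Lipschitz continuity gives $N^{-1}$. For $\kappa\ge12$, no dimension-free estimate of this kind holds with $\alpha=6/\kappa$.

For nonpolyhedral norms, earlier work describes the solution map locally, through directional differentiability and semismoothness [4, 20]. These results do not bound the oscillation of the derivative uniformly in the dimension. Approximate paths with guarantees were constructed in [11, 12, 13, 16]. For least squares problems they use $O(\varepsilon^{-1/2})$ solutions at best for an objective gap $\varepsilon$, which corresponds to the Lipschitz rate. Faster rates are known for paths that are assumed to be smooth [9].

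The closest analytic result is the theorem of Bourdaud and Meyer [5] and Oswald [19] that the scalar absolute value is bounded on Sobolev spaces of order between $1$ and $3/2$. In the scalar case, the interaction of positive and negative parts is a convergent integral with a positive kernel [15]. For matrices that integral diverges once the positive and negative eigenspaces rotate into each other. The inequality of Araki and Yamagami [1] covers matrices up to order one. We know of no earlier dimension-free estimate beyond this order, and the noncommutative case is the main contribution of this paper.

The paper is organized as follows. Section 2 proves the inequality for complementary matrix curves. Section 3 applies it to $(P_{2,\lambda})$ and shows that the order of the exponent is optimal. Section 4 treats models from image processing, and Section 5 gives conclusions. The appendix compares the seminorms that we use.

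## 2 Complementary Curves of Positive Semidefinite Matrices

In this section $C$ denotes absolute constants whose value may change. For complex matrices we write $\langle E,F\rangle:=\operatorname{tr}(E^*F)$ and $\{E,F\}:=EF+FE$. The singular values are $s_1\ge s_2\ge\dots$, and

$$\|E\|_{\rm op}:=s_1(E),\qquad\|E\|_{(r)}:=\Big(\sum_{i\le r}s_i(E)^2\Big)^{1/2}.$$

These norms are unitarily invariant. If $\operatorname{rank}E\le kr$, then von Neumann's trace inequality, see [3], gives

$$\|E\|\le\sqrt k\,\|E\|_{(r)},\qquad|\langle E,F\rangle|\le k\,\|E\|_{(r)}\|F\|_{(r)}. \tag{2}$$

In particular, if $E$ or $F$ has rank at most $2r$, then

$$\|EF\|^2=\langle E^*E,FF^*\rangle\le2\,\|E^*E\|_{(r)}\|F^*F\|_{(r)}. \tag{3}$$

We begin with two auxiliary lemmas. Let $A_\pm,B_\pm$ be real, symmetric, positive semidefinite matrices. For $z\in\mathbb C$ set

$$A(z):=\tfrac{1+z}2A_++\tfrac{1-z}2A_-,\qquad B(z):=\tfrac{1+z}2B_++\tfrac{1-z}2B_-,\qquad N(z):=A(z)+B(z).$$

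A bar denotes the value at $z=0$. Since $-\bar A\le A'\le\bar A$, we have

$$A(z)=\bar A^{1/2}(I+zC_A)\bar A^{1/2} \tag{4}$$

with a symmetric contraction $C_A$. The same holds for $B$ and $N$.

**Lemma 2.1.** *There is a holomorphic matrix function $X$ on $|z|<1$, real and symmetric for real $z$, such that $\{N(z),X(z)\}=A'-B'$ and $\|X(z)\|_{\rm op}\le1$ for $|z|\le\frac12$.*

*Proof.* We have $A'-B'=\bar N^{1/2}C_0\bar N^{1/2}$ with a symmetric contraction $C_0$. For $|z|<1$ the Hermitian part of $N(z)$ is positive definite on the range of $\bar N$. Hence

$$X(z):=\int_0^\infty e^{-sN(z)}(A'-B')e^{-sN(z)}\,ds$$

is holomorphic and solves the equation. For $|z|\le\frac12$, the vector $v_s:=e^{-sN(z)}v$ fulfills

$$-\tfrac d{ds}\|v_s\|^2=2\operatorname{Re}\langle v_s,N(z)v_s\rangle\ge\|\bar N^{1/2}v_s\|^2.$$

Thus $\int_0^\infty\|\bar N^{1/2}v_s\|^2ds\le\|v\|^2$. The same holds for $N(z)^*=N(\bar z)$, and the Cauchy–Schwarz inequality gives the bound. $\square$

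**Lemma 2.2.** *Assume that $A_\pm$ and an orthogonal projector $P$ have rank at most $r$. Let $Q:=I-P$ and $\varepsilon:=\|Q\bar AQ\|_{(r)}+\|P\bar BP\|_{(r)}$. Then, for $|z|\le\frac12$ and every complex matrix $Y$,*

$$\|\{A(z),Y\}\|_{(r)}\le C\big(\|\{N(z),Y\}\|_{(r)}+\varepsilon\|Y\|_{\rm op}\big).$$

*Proof.* We omit the argument $z$ and assume $\|Y\|_{\rm op}=1$. Set $E:=\{N,Y\}$ and $\rho:=\|E\|_{(r)}$.

1\. First we show that

$$\|Y^*\bar NY\|_{(r)}+\|Y\bar NY^*\|_{(r)}\le C\rho. \tag{5}$$

By (4), the numerical range of $N$ lies in the sector $|\arg w|\le\pi/6$. Hence $e^{-wN}$ is a contraction for $|\arg w|\le\pi/3$, and Cauchy's estimate gives $\|Ne^{-sN}\|_{\rm op}\le C/s$. Together with $\|\bar N^{1/2}v\|^2\le2\operatorname{Re}\langle v,Nv\rangle$, this yields $\|\bar N^{1/2}e^{-sN}\|_{\rm op}\le Cs^{-1/2}$. For every $T>0$ we have

$$Y=e^{-TN}Ye^{-TN}+\int_0^Te^{-sN}Ee^{-sN}\,ds.$$

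We multiply by $\bar N^{1/2}$ and apply the unitarily invariant norm $a_k:=\frac1k(s_1+\dots+s_k)$. This gives

$$s_k(\bar N^{1/2}Y)\le C\big(T^{-1/2}+T^{1/2}a_k(E)\big).$$

Minimizing over $T$, we get $s_k(Y^*\bar NY)\le Ca_k(E)$. Hardy's inequality $\sum_{k\le r}a_k(E)^2\le4\rho^2$ now bounds the first term in (5). The second bound follows by taking adjoints.

2\. Since $\bar A,\bar B\le\bar N$, we obtain from (3), (4) and (5) that

$$\|QAY\|+\|PBY\|+\|\bar N^{1/2}Y^*Q\bar A^{1/2}\|\le C\sqrt{\varepsilon\rho}. \tag{6}$$

Set $a:=\|PAY\|$, $D:=\bar A^{1/2}Y\bar N^{1/2}$ and $d:=\|D\|$. The definition of $E$ gives

$$\langle E,PAY\rangle=a^2+\langle PBY,PAY\rangle+\langle YN,AY\rangle-\langle YN,QAY\rangle.$$

The left-hand side has modulus at most $\rho a$. By (4),

$$\langle YN,AY\rangle=\langle D(I+zC_N),(I+zC_A)D\rangle.$$

For $\theta\in[-1,1]$, the number $1+z\theta$ has modulus at least $\frac12$ and argument in $[-\frac\pi6,\frac\pi6]$. Writing $D$ in the eigenbases of $C_A$ and $C_N$, we conclude that $\operatorname{Re}\langle YN,AY\rangle\ge d^2/8$. Further,

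$$\langle YN,QAY\rangle=\operatorname{tr}\big((I+zC_N)^*\,\bar N^{1/2}Y^*Q\bar A^{1/2}\,(I+zC_A)D\big)$$

has modulus at most $C\sqrt{\varepsilon\rho}\,d$ by (6). Therefore

$$a^2+\tfrac18d^2\le\rho a+C\sqrt{\varepsilon\rho}\,(a+d),$$

so that $a\le C(\rho+\varepsilon)$. With (6) we get $\|AY\|\le C(\rho+\varepsilon)$. Taking adjoints gives the same bound for $YA$. $\square$

We call a function $F$ from $\mathbb R$ into a Euclidean space *admissible* if it is Lipschitz continuous and $F'$ has compact support. Let $F_{t,h}$ be its affine interpolant at the points $t\pm h$. We set $\Delta_hF(t):=F(t+h)-2F(t)+F(t-h)$ and

$$\Gamma_{F,G}(t,h):=\frac1{2h}\int_{t-h}^{t+h}\big\langle F'(s)-F_{t,h}',\,G'(s)-G_{t,h}'\big\rangle\,ds.$$

A *complementary pair of rank $r$* is a pair $R=(U,V)$ of admissible curves of real, symmetric, positive semidefinite matrices such that

$$\langle U(t),V(t)\rangle=0\quad\text{and}\quad\operatorname{rank}U(t)\le r\qquad\text{for all }t.$$

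Then $U(t)V(t)=0$. Pairs of matrices are measured by $|R|_r:=\|U\|_{(r)}+\|V\|_{(r)}$.

We measure the deviation of $R$ from affine functions on all scales, in the spirit of [10]. Divide $[t-h,t+h]$ into $2^k$ equal intervals with midpoints $t_{k,i}$ and half-length $h_k:=2^{-k}h$. Define

$$b_k(t,h)^2:=2^{-k}\sum_i\frac{|\Delta_{h_k}R(t_{k,i})|_r^2}{h_k^2},\qquad\beta(t,h):=\sum_{k\ge0}2^{-k/2}b_k(t,h).$$

The quantity $\Gamma_{U,V}(t,h)$ collects all scales below $h$ with equal weight. The next lemma bounds it from above by an expression in which scales far from $h$ are damped geometrically. The proof removes the coarse motion of $R$ by automorphisms of the semidefinite cone, which are familiar as scalings in interior point methods [18].

**Lemma 2.3.** *Every complementary pair of rank $r$ fulfills*

$$\Gamma_{U,V}(t,h)\le C\Big(\sum_{j\ge0}2^{-j}\beta(t,2^jh)\Big)^2.$$

*Proof.* Replacing $R$ by $R(t+h\,\cdot)/h$, we may assume $t=0$ and $h=1$. Let $L_j:=2^j$, $\beta_j:=\beta(0,L_j)$ and $\beta_*:=\sum_j2^{-j}\beta_j$. Let $R_j=(U_j,V_j)$ be the affine interpolant of $R$ at $\pm L_j$, extended to $\mathbb C$.

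1\. On $[-1,1]$ we expand $e=(e_U,e_V):=R-R_0$ into its Faber–Schauder series $\sum_ke_k$. On the $i$-th interval of level $k$, the term $e_k$ is a hat function with peak $-\frac12\Delta_{h_k}R(t_{k,i})$. The series converges uniformly, and the differentiated series converges in $L^2$. With $b_k:=b_k(0,1)$ we have

$$\sup|e_k|_r\le2^{-k/2}b_k,\qquad\big\||e_k|_r\big\|_{L^2}\le2^{-k}b_k,\qquad\big\||e_k'|_r\big\|_{L^2}\le b_k. \tag{7}$$

The same expansion on $[-L_j,L_j]$ shows that $|R-R_j|_r\le L_j\beta_j$ there. Evaluating $R_j-R_{j+1}$ at $\pm L_j$, we conclude that

$$|R_j(z)-R_{j+1}(z)|_r\le3L_j\beta_{j+1}\quad\text{for }|z|\le L_j/2,\qquad|R_j'-R_{j+1}'|_r\le2\beta_{j+1}. \tag{8}$$

2\. Let $N_j:=U_j+V_j$. After rescaling, Lemma 2.1 provides holomorphic functions $X_j$ with

$$\{N_j,X_j\}=U_j'-V_j',\qquad\|X_j(z)\|_{\rm op}\le1/L_j\quad\text{for }|z|\le L_j/2.$$

Define

$$Z_j:=\{U_j,X_j\}-U_j'=-\{V_j,X_j\}-V_j'. \tag{9}$$

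Let $|z|\le L_j/2$ and $Y:=X_j-X_{j+1}$. Then $\|Y\|_{\rm op}\le2/L_j$, and

$$\{N_j,Y\}=(U_j'-V_j')-(U_{j+1}'-V_{j+1}')+\{N_{j+1}-N_j,X_{j+1}\}.$$

By (8), $\|\{N_j,Y\}\|_{(r)}\le C\beta_{j+1}$. We apply Lemma 2.2 with the projector $P$ onto the range of $U(0)$. Since $QU(0)=PV(0)=0$, we have $\varepsilon\le|R_j(0)-R(0)|_r\le L_j\beta_j$. Consequently

$$Z_j-Z_{j+1}=\{U_j,Y\}+\{U_j-U_{j+1},X_{j+1}\}-(U_j'-U_{j+1}')$$

fulfills $\|Z_j-Z_{j+1}\|_{(r)}\le C(\beta_j+\beta_{j+1})$ on the complex disc $|z|\le L_j/2$.

For $j\ge2$, Cauchy's estimate bounds the derivative of this difference on $[-1,1]$ by $C2^{-j}(\beta_j+\beta_{j+1})$. Since $R$ is bounded, it also shows that $Z_j'\to0$ on $[-1,1]$ as $j\to\infty$. Summing over $j\ge2$, we obtain for $Z:=Z_2$ and $X:=X_2$ that

$$\|Z'\|_{(r)}\le C\beta_*,\qquad\|X\|_{\rm op}+\|X'\|_{\rm op}\le C\qquad\text{on }[-1,1]. \tag{10}$$

3\. Let $s\in(-1,1)$ be a point of differentiability of $R$. The matrices

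$$\tilde U(y):=e^{-yX(s)}U(s+y)e^{-yX(s)},\qquad\tilde V(y):=e^{yX(s)}V(s+y)e^{yX(s)}$$

are positive semidefinite and orthogonal to each other. Hence $\langle\tilde U(y)-\tilde U(0),\tilde V(y)-\tilde V(0)\rangle\le0$. Dividing by $y^2$ and letting $y\to0$, we get

$$\big\langle U'-\{U,X\},\,V'+\{V,X\}\big\rangle\le0\qquad\text{a.e. on }[-1,1]. \tag{11}$$

Write $R=R_2+\ell+e$. The function $\ell=(\ell_U,\ell_V):=R_0-R_2$ is affine, and $|\ell|_r+|\ell'|_r+|e|_r\le C\beta_*$ on $[-1,1]$. Set

$$f_U:=\ell_U'-\{\ell_U,X\}-Z,\qquad g_U:=f_U-\{e_U,X\},$$
$$f_V:=\ell_V'+\{\ell_V,X\}-Z,\qquad g_V:=f_V+\{e_V,X\}.$$

By (9), inequality (11) reads $\langle e_U'+g_U,e_V'+g_V\rangle\le0$. Thus

$$2\Gamma_{U,V}(0,1)\le-\int_{-1}^1\big(\langle g_U,g_V\rangle+\langle e_U',g_V\rangle+\langle g_U,e_V'\rangle\big)\,ds. \tag{12}$$

4\. It remains to estimate the right-hand side of (12). The matrices $e_U$, $e_{k,U}$, $e_{k,U}'$, $f_U'$ and $g_U$ have rank at most $Cr$, so (2) applies to all products below.

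The term $Z$ cancels in $g_U-g_V$. Hence $\|g_U-g_V\|_{(r)}\le C\beta_*$, and

$$-\langle g_U,g_V\rangle=-\|g_U\|^2+\langle g_U,g_U-g_V\rangle\le C\beta_*^2.$$

By (10) we have $\|f_U'\|_{(r)}+\|f_V'\|_{(r)}\le C\beta_*$. Since $e(\pm1)=0$, integration by parts gives

$$\Big|\int\langle e_U',f_V\rangle\Big|+\Big|\int\langle f_U,e_V'\rangle\Big|\le C\beta_*^2.$$

Finally, (7) and (10) imply

$$\Big|\int\langle e_{k,U}',\{e_{l,V},X\}\rangle\Big|\le C2^{-\max(k,l)}b_kb_l\le C\,2^{-k/2}b_k\,2^{-l/2}b_l.$$

This is immediate for $l\ge k$, and follows after one integration by parts for $l<k$. Summing over $k$ and $l$, we get $|\int\langle e_U',\{e_V,X\}\rangle|\le C\beta_0^2$. The integral of $\langle\{e_U,X\},e_V'\rangle$ is bounded in the same way. $\square$

Next we integrate over positions and scales. Fix $\alpha\in(0,\frac14]$ and a cutoff $\delta>0$. For admissible $F$ and $G$ define

$$[F,G]:=\alpha\int_\delta^\infty\!\!\int_{\mathbb R}\Gamma_{F,G}(t,h)\,dt\,\frac{dh}{h^{1+2\alpha}},\qquad S(F)^2:=\int_0^\infty\!\!\int_{\mathbb R}\frac{\|\Delta_hF(t)\|^2}{\max(h,\delta)^{2\alpha}}\,dt\,\frac{dh}{h^3},$$

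and $[F]:=[F,F]^{1/2}$. We write $S_r$ when $\|\cdot\|$ is replaced by $\|\cdot\|_{(r)}$. The cutoff makes all these quantities finite. In the appendix we verify that

$$C^{-1}S(F)\le[F]\le CS(F) \tag{13}$$

uniformly in $\alpha$ and $\delta$, and that

$$[F,G]=\iint\langle F'(t)-F'(s),G'(t)-G'(s)\rangle\,k_\delta(t-s)\,dt\,ds. \tag{14}$$

Here $0\le k_\delta(y)\uparrow c_\alpha|y|^{-1-2\alpha}$ as $\delta\downarrow0$, with $\alpha/C\le c_\alpha\le C\alpha$.

**Theorem 2.4.** *Every complementary pair of rank $r$, of any matrix size, fulfills*

$$[U,V]\le C\alpha\,S_r(U)\,S_r(V)\qquad\text{for all }\alpha\in(0,\tfrac14],\ \delta>0.$$

*Proof.* Let $\omega(h)^2:=h^{-2}\int|\Delta_hR(t)|_r^2\,dt$. By translation invariance, $\|b_k(\cdot,2^jh)\|_{L^2}=\omega(2^{j-k}h)$. For $h\ge\delta$ we have $\max(2^{j-k}h,\delta)\le2^jh$, so that

$$\Big(\int_\delta^\infty\omega(2^{j-k}h)^2\frac{dh}{h^{1+2\alpha}}\Big)^{1/2}\le2^{\alpha j}\big(S_r(U)+S_r(V)\big).$$

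Lemma 2.3 and Minkowski's inequality now give

$$[U,V]\le C\alpha\Big(\sum_{j,k\ge0}2^{-(1-\alpha)j-k/2}\Big)^2\big(S_r(U)+S_r(V)\big)^2.$$

We apply this to $(\theta U,\theta^{-1}V)$ and minimize over $\theta>0$. $\square$

The essential point is the factor $\alpha$. For an interval $J$ we denote the Gagliardo seminorm by

$$|f|_{\alpha,J}^2:=\int_J\int_J\frac{\|f(t)-f(s)\|^2}{|t-s|^{1+2\alpha}}\,dt\,ds.$$

**Corollary 2.5.** *There is an absolute constant $\alpha_0\in(0,\frac14]$ with the following property. If $0<\alpha\le\alpha_0$ and $W$ is an admissible curve of real symmetric matrices, then $|W|:=(W^2)^{1/2}$ fulfills*

$$[\,|W|\,]\le(1+C\alpha)[W]\qquad\text{and}\qquad\big|\,|W|'\,\big|_{\alpha,\mathbb R}\le(1+C\alpha)\,|W'|_{\alpha,\mathbb R}.$$

*Proof.* The positive and negative parts $W_\pm$ are the projections of $\pm W$ onto the semidefinite cone. Hence they are admissible, and they form a complementary pair with $r$ equal to the matrix size. By Theorem 2.4 and (13),

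$$[\,|W|\,]^2-[W]^2=4[W_+,W_-]\le C\alpha\big([W_+]^2+[W_-]^2\big)=\tfrac12C\alpha\big([\,|W|\,]^2+[W]^2\big).$$

For small $\alpha$ this gives the first assertion. The second follows from (14) by monotone convergence. $\square$

## 3 Regularization Paths of Homogeneous Penalizers

We return to the norm $\Psi$ on $\mathcal X$. Recall that $p\in\partial\Psi(x)$ if and only if $p\in\mathcal X$, $\|p\|_{\rm op}\le1$ and $\langle p,x\rangle=\Psi(x)$. The following lemma transfers Theorem 2.4 to this relation.

**Lemma 3.1.** *Let $x,p:\mathbb R\to\mathcal X$ be admissible, with $p(t)\in\partial\Psi(x(t))$ and $\operatorname{rank}x(t)\le r$ for all $t$. Then, for $0<\alpha\le\alpha_0$,*

$$-[x,p]\le C\alpha\,S(x)\,S_r(p).$$

*Proof.* Set

$$W:=\begin{pmatrix}0&x\\x^{\rm T}&0\end{pmatrix},\qquad U:=\tfrac12(|W|+W),\qquad V:=\begin{pmatrix}I&-p\\-p^{\rm T}&I\end{pmatrix}.$$

Both $U$ and $V$ are positive semidefinite, and $\operatorname{rank}U=\operatorname{rank}x$. The off-diagonal blocks of $|W|$ vanish, so $\langle U,V\rangle=\Psi(x)-\langle x,p\rangle=0$. The diagonal blocks of $V$ are constant, so $[U,V]=-[x,p]$. We have $S_r(V)\le\sqrt2S_r(p)$. Corollary 2.5 and (13) give $S_r(U)\le CS(x)$. Now Theorem 2.4 applies. $\square$

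Let $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, convex and closed, and let $\lambda_0>0$. For $t\in J:=[1,2]$, let $x(t)$ be a solution of $(P_{2,t\lambda_0})$ and set $\tau(t):=\Psi(x(t))$. We assume the following conditions:

(i) $\operatorname{rank}x(t)\le r$ on $J$, and $H$ fulfills (1).

(ii) $\varphi$ is twice continuously differentiable on an open convex set containing $Hx(J)$, and $mI\le\nabla^2\varphi\le MI$ on this set, with $m>0$.

(iii) $\|\nabla^2\varphi(Hx(t))-\nabla^2\varphi(Hx(s))\|_{\rm op}\le KM|t-s|$ for $s,t\in J$.

We set

$$\kappa:=\frac{\sigma_+}{\sigma_-}\sqrt{\frac Mm},\qquad\gamma:=\sup_{t\in J}\|\nabla\varphi(Hx(t))\|.$$

For least squares we have $m=M=1$, $K=0$ and $\gamma\le\|b\|$. If $H$ is injective, then (i) holds with the maximal rank $r$ and the extreme singular values of $H$.

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that, under the conditions* (i)–(iii), *the functions $x$ and $\tau$ are Lipschitz continuous and, for $\alpha:=c/\kappa$,*

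$$\sigma_-|x'|_{\alpha,J}\le|Hx'|_{\alpha,J}\le C(1+K)\kappa^{5/2}\frac\gamma m,\qquad|\tau'|_{\alpha,J}\le C(1+K)\kappa^{5/2}\frac{\gamma^2}{m\lambda_0}.$$

*Proof.* 1\. Set $u:=Hx$, $q(t):=-\nabla\varphi(u(t))/t$ and $p:=H^*q/\lambda_0$. By Fermat's rule, $p(t)\in\partial\Psi(x(t))$. Monotonicity of $\partial\Psi$ gives $\langle u(t)-u(s),q(t)-q(s)\rangle\ge0$. With (ii) this implies

$$m\|u(t)-u(s)\|\le|t-s|\,\|\nabla\varphi(u(s))\|.$$

Hence $u$ is continuous and $\gamma$ is finite. By (i) and (ii), the functions $u,x,q,p$ and $\tau$ are Lipschitz continuous, with

$$\|u'\|\le\gamma/m,\qquad\|q\|\le\gamma,\qquad\|q'\|\le2\kappa^2\gamma. \tag{15}$$

We extend them to $\mathbb R$ by their values at the endpoints of $J$. Then they are admissible.

2\. The norm $\|H^*y\|_{(r)}$ is the maximum of $\langle y,Hv\rangle$ over all $v\in\mathcal X$ with $\|v\|=1$ and rank at most $r$. Thus $\|H^*y\|_{(r)}\le\sigma_+\|y\|$. Since $\Delta_hx$ has rank at most $3r$, we also have $\sigma_-\|\Delta_hx\|\le\|\Delta_hu\|$. For $\alpha\le\alpha_0$, Lemma 3.1 and (13) therefore give

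$$-[u,q]=-\lambda_0[x,p]\le C_1\alpha\frac{\sigma_+}{\sigma_-}[u][q] \tag{16}$$

with an absolute constant $C_1$.

3\. Next we bound $-[u,q]$ from below. Let $A(t):=\nabla^2\varphi(u(t))/t$ on $J$, extended by its endpoint values. Then $\frac m2I\le A\le MI$. Almost everywhere we have $-q'=Au'+w$, where $w(t):=q(t)/t$ on $J$ and $w:=0$ elsewhere. Writing $Df:=f(t)-f(s)$, we obtain

$$-Dq'=A(t)Du'+\varrho,\qquad\varrho:=(DA)\,u'(s)+Dw.$$

We use $\langle v,Av\rangle\ge\frac m4\|v\|^2+\frac1{2M}\|Av\|^2$ and Young's inequality to get

$$-\langle Du',Dq'\rangle\ge\frac m8\|Du'\|^2+\frac1{4M}\|Dq'\|^2-\frac3m\|\varrho\|^2. \tag{17}$$

By (iii), $\|DA\|_{\rm op}\le(1+K)M\min(1,|t-s|)$. The function $u'$ vanishes outside $J$, and $w$ is Lipschitz continuous apart from two jumps. Hence (15) yields

$$\int_{\mathbb R}\|\varrho(s+y,s)\|^2ds\le C(1+K)^2\kappa^4\gamma^2\min(1,|y|).$$

Moreover, $\int\min(1,|y|)k_\delta(y)\,dy\le C$. Integrating (17) against $k_\delta$ and using (16), we arrive at

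$$\frac m8[u]^2+\frac1{4M}[q]^2\le C_1\alpha\frac{\sigma_+}{\sigma_-}[u][q]+C(1+K)^2\kappa^4\frac{\gamma^2}m.$$

4\. Choose $c:=\min(\alpha_0,1/(4C_1))$ and $\alpha=c/\kappa$. The first term on the right-hand side is then at most

$$\tfrac14\sqrt{m/M}\,[u][q]\le\frac m{16}[u]^2+\frac1{4M}[q]^2.$$

It follows that $[u]^2\le C(1+K)^2\kappa^4\gamma^2/m^2$ for every $\delta>0$. Letting $\delta\downarrow0$ in (14) and dividing by $c_\alpha$ gives the bound on $|u'|_{\alpha,J}$.

The derivative $x'(t)$ is a limit of matrices of rank at most $2r$. Hence $Dx'$ has rank at most $4r$, and (1) gives $\sigma_-|x'|_{\alpha,J}\le|u'|_{\alpha,J}$.

Finally, $s\mapsto\langle x(t),p(s)\rangle$ is maximal at $s=t$, so $\langle x,p'\rangle=0$ almost everywhere. Differentiating $\tau=\langle x,p\rangle$ gives $\lambda_0\tau'=\langle u',q\rangle$. The bound on $\tau'$ now follows from (15). $\square$

The theorem has the following consequence for computations on a parameter grid.

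**Corollary 3.3.** *Assume* (i)–(iii), *and let $\alpha=c/\kappa$ and $N\ge1$.*

i) *The piecewise affine interpolant $\tilde x$ of $x$ on $N$ equal subintervals of $J$ fulfills $\|x-\tilde x\|_{L^2(J)}\le N^{-1-\alpha}|x'|_{\alpha,J}$.*

ii) *There is a partition into at most $2N$ subintervals for which $\sup_J\|x-\tilde x\|\le N^{-1-\alpha}|x'|_{\alpha,J}$.*

*Both statements also hold for $\tau$ in place of $x$.*

*Proof.* The measure $\nu(I):=\int_I\int_J\|Dx'\|^2|t-s|^{-1-2\alpha}\,dt\,ds$ has no atoms, and $\nu(J)=|x'|_{\alpha,J}^2$. On a subinterval $I$ of the partition,

$$\sup_I\|x-\tilde x\|^2\le|I|\int_I\|x'-\tilde x'\|^2=\frac12\int_I\int_I\|Dx'\|^2\le|I|^{1+2\alpha}\nu(I).$$

Multiplying by $|I|$ and summing gives i). For ii) we refine the uniform partition by $N-1$ further points, chosen so that $\nu(I)\le\nu(J)/N$ for each subinterval. $\square$

**Remark 3.4.** For least squares, one forward-backward step from $\tilde x(t)$ gives an objective gap of at most $\frac12\|H\|_{\rm op}^2\|\tilde x(t)-x(t)\|^2$, see [2, Theorem 3.1]. Hence $O(\varepsilon^{-1/(2+2\alpha)})$ suitably placed solutions, together with one such step, yield a gap of at most $\varepsilon\|b\|^2$ at any $t\in J$. The constant depends only on $\kappa$ and $\|H\|_{\rm op}/\sigma_-$.

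We now show that the order $1/\kappa$ cannot be improved. The construction iterates the tent map, as in [21]. Recursive constructions of paths with many kinks appear in [13].

**Proposition 3.5.** *Let $\kappa\ge12$ and $\alpha_1:=\log_2\frac{\kappa+2}{\kappa-2}$, so that $\alpha_1<6/\kappa$. For every $N\ge1$ there is a least squares problem with the nuclear norm, $\lambda_0=1$ and an invertible $H$ of condition number at most $\kappa$, such that every piecewise affine $\tilde x$ with at most $N$ pieces fulfills*

$$\|x-\tilde x\|_{L^2(J)}\ge c(\kappa)\frac{N^{-1-\alpha_1}}{\sqrt{\log(2N)}}\,\frac\gamma{\sigma_-}$$

*with $c(\kappa)>0$. In particular, for $\alpha\ge6/\kappa$ there is no bound $|x'|_{\alpha,J}\le C(\kappa)\gamma/\sigma_-$.*

*Proof.* 1\. Let $\kappa_0:=\kappa/2$, $\theta:=\frac{\kappa_0-1}{\kappa_0+1}=2^{-\alpha_1}$ and $d:=\lceil\log_2N\rceil+2$. On $J$ define

$$w_0(t):=2t-3,\qquad w_{k+1}:=\theta|w_k|-(\theta/2)^{k+1},\quad0\le k<d.$$

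For $k\ge1$, the function $w_k$ is a triangular wave with amplitude $(\theta/2)^k$ and $2^{k-1}$ periods.

Denote the unit vectors of $\mathbb R^{2d+2}$ by $e_k^\pm$, $0\le k\le d$. Set $f_k:=e_k^++e_k^-$, $g_k:=e_k^+-e_k^-$ and $w:=\sum_kw_kg_k$. Define a symmetric matrix $B$ of norm $\theta$ by

$$Bf_k=\theta g_{k+1},\quad Bg_{k+1}=\theta f_k\quad(0\le k<d),\qquad Bg_0=Bf_d=0.$$

The componentwise modulus of $w$ is $|w|=\sum_k|w_k|f_k$. Hence $w-B|w|-2tg_0$ is constant. The positive part $y$ and the negative part $\xi$ of $w$ therefore fulfill

$$\xi=Ay-2tg_0-a,\qquad A:=(I+B)^{-1}(I-B),$$

with a constant vector $a$. The spectrum of $A$ lies in $[1/\kappa_0,\kappa_0]$. Let $\mathbf 1$ denote a vector of ones and set $v:=\mathbf 1+2g_0$. Since $y\ge0$, $0\le\xi\le1$ and $y_i\xi_i=0$, we have

$$tv+a-Ay=t\mathbf 1-\xi\in t\,\partial\|y\|_1. \tag{18}$$

2\. Let $l:=\lceil9\kappa_0\|v\|^2\rceil$. On $\mathbb R^{2d+2}\times\mathbb R^l$ set

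$$H:=\begin{pmatrix}A^{1/2}&0\\l^{-1}\mathbf 1v^{\rm T}&I\end{pmatrix},\qquad b:=\begin{pmatrix}A^{-1/2}a\\3\cdot\mathbf 1\end{pmatrix},\qquad x(t):=\begin{pmatrix}y(t)\\(3-t-\langle v,y(t)\rangle/l)\mathbf 1\end{pmatrix}.$$

The last $l$ entries of $x(t)$ are positive, because $|\langle v,y\rangle|\le6<l$. The residual is

$$Hx-b=\big(A^{-1/2}(\xi+2tg_0),\,-t\mathbf 1\big).$$

By (18), $H^*(b-Hx)\in t\,\partial\|x\|_1$. Thus $x(t)$ solves $(P_{2,t})$ for the $\ell_1$ norm. Since $\|v\|^2=2d+10$, we have $\gamma\le C(\kappa)\sqrt d$. The off-diagonal block of $H$ has norm at most $\frac13\kappa_0^{-1/2}$. Hence the singular values of $H$ lie between $\sigma_-:=\frac23\kappa_0^{-1/2}$ and $\frac43\kappa_0^{1/2}=\kappa\sigma_-$.

3\. The function $w_d$ is the difference of two entries of $x$. At least half of its periods contain no breakpoint of $\tilde x$ in their interior. On each of these, the root mean square distance of $w_d$ from the affine functions is $(\theta/2)^d/\sqrt3$. As $(\theta/2)^d=2^{-d(1+\alpha_1)}$, the lower bound follows.

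To pass to the nuclear norm, we place $x$ on the diagonal of a square matrix and extend $H$ by the identity, with zero data, on the off-diagonal entries. Deleting these entries does not increase the nuclear norm, so the solution is unchanged. The last assertion follows because the proof of Corollary 3.3 works for every $\alpha>0$. $\square$

## 4 Problems from Image Processing

We check the conditions (i)–(iii) for four models related to those in [8].

### 4.1 Joint Sparsity and Low Rank Recovery

In the usual regime of compressed sensing, the rank condition in (i) holds automatically. The argument is standard, cf. [7, 17].

**Corollary 4.1.** *Let $\varphi=\frac12\|\cdot-b\|^2$ with $b=Hx_{\rm orig}+\eta$ and $\operatorname{rank}x_{\rm orig}\le r_0$. Assume* (1) *for some $r>16\kappa^2r_0$, and let $\lambda_0>0$ fulfill $\lambda_0\ge2\|H^*\eta\|_{\rm op}$. Then Theorem 3.2 and Corollary 3.3 apply with $m=1$, $K=0$ and $\gamma\le\|b\|$.*

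*Proof.* Let $\hat x$ solve $(P_{2,\lambda})$ with $\lambda\ge\lambda_0$, and set $v:=\hat x-x_{\rm orig}$. Then $H^*(\eta-Hv)=\lambda p$ with $p\in\partial\Psi(\hat x)$. Mirsky's inequality $\Psi(\hat x)\ge\sum_i|s_i(x_{\rm orig})-s_i(v)|$, see [3], gives

$$\Psi(x_{\rm orig})-\Psi(\hat x)\le2\sqrt{r_0}\|v\|_{(r)}-\Psi(v).$$

Hence the subgradient inequality implies

$$\|Hv\|^2+\tfrac\lambda2\Psi(v)\le2\lambda\sqrt{r_0}\|v\|_{(r)}.$$

Splitting $v$ into consecutive groups of $r$ singular values, we get $\sigma_-\|v\|_{(r)}\le\|Hv\|+\sigma_+\Psi(v)/\sqrt r$. By the choice of $r$, these two inequalities give $\|Hv\|\le2\lambda\sqrt{r_0}/\sigma_-$.

If $\operatorname{rank}\hat x\ge r$, then $p$ has at least $r$ singular values equal to one. This yields $\sqrt r=\|p\|_{(r)}\le\frac12\sqrt r+2\kappa\sqrt{r_0}$, which contradicts $r>16\kappa^2r_0$. $\square$

For $d_1\times d_2$ matrices and at least $Cr(d_1+d_2)$ independent Gaussian measurements, (1) holds with $\kappa\le2$ with high probability [7]. The exponent can then be taken as an absolute constant, however small the sampling ratio is.

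### 4.2 Matrix Completion

Let $P_\Omega$ be an arbitrary mask. As in [6], we add a Frobenius term with weight $\mu>0$ and consider

$$\operatorname*{argmin}_x\ \Big\{\tfrac12\|P_\Omega x-b\|^2+\tfrac\mu2\|x\|^2+\lambda\Psi(x)\Big\}.$$

This is $(P_{2,\lambda})$ with $Hx:=(P_\Omega x,\sqrt\mu\,x)$. Theorem 3.2 holds with $\kappa=\sqrt{1+1/\mu}$ for all masks, data and matrix sizes, with no assumption on the rank.

### 4.3 Denoising with Smoothed Total Variation

Let $L$ be the discrete gradient, $\Psi$ the mixed norm and $f$ a noisy image. Consider

$$\operatorname*{argmin}_{w,x}\ \Big\{\tfrac12\|w-f\|^2+\tfrac1{2\mu}\|Lw-x\|^2+\lambda\Psi(x)\Big\}.$$

Eliminating $x$ gives isotropic total variation denoising with Huber threshold $\mu\lambda$. Eliminating $w$ gives $(P_{2,\lambda})$ with $H:=(\mu I+LL^*)^{-1/2}$ and $b:=HLf$. The restored image is $w=f+(HL)^*(Hx-b)$. Since $\|HL\|_{\rm op}\le1$ and $\|L\|_{\rm op}^2\le8$, Theorem 3.2 yields

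$$|w'|_{c/\kappa,J}\le C\kappa^{5/2}\|f\|,\qquad\kappa=\sqrt{1+8/\mu},$$

for images of any size.

### 4.4 Images Corrupted by Poisson Noise

For the $I$-divergence, $\nabla^2\varphi(u)=\operatorname{diag}(b_i/u_i^2)$. Assume (i), $0<b_-\le b_i\le b_+$ and $0<a_-<(Hx(t))_i<a_+$ on $J$. Then (ii) holds with $m=b_-/a_+^2$ and $M=b_+/a_-^2$. Step 1 of the proof of Theorem 3.2 does not use (iii), and it shows that (iii) holds for some finite $K$. The exponent depends only on $\sigma_+/\sigma_-$, $a_+/a_-$ and $b_+/b_-$. The constant $K$, which enters only the prefactor, may depend on the image size.

## 5 Conclusions

Under restricted conditioning, the regularization paths and $\tau$-$\lambda$ curves of nuclear and mixed norms have $1+c/\kappa$ derivatives in $L^2$. For least squares problems the bounds are independent of the dimension and the rank, and the order $1/\kappa$ is optimal for the path. The gain comes from Theorem 2.4, which concerns only the semidefinite cone.

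We have not determined the best exponent for a given $\kappa$. Corollary 2.5 is proved for small $\alpha$, and we do not know whether a dimension-free bound holds for all $\alpha<1/2$, as it does for scalars. Total variation without smoothing and matrix completion without the Frobenius term are in general not covered by our assumptions.

## A Appendix: Comparison of the Seminorms

We verify (13) and (14). The quantity $\Gamma_{F,G}(t,h)$ is a covariance, so that

$$\Gamma_{F,G}(t,h)=\frac1{8h^2}\iint_{[t-h,t+h]^2}\langle F'(s)-F'(s'),G'(s)-G'(s')\rangle\,ds\,ds'.$$

Fubini's theorem gives (14) with

$$k_\delta(y)=\alpha\int_\delta^\infty\frac{(2h-|y|)_+}{8h^{3+2\alpha}}\,dh,\qquad c_\alpha=\frac{2^{2\alpha-1}\alpha}{(1+2\alpha)(2+2\alpha)}.$$

By Plancherel's theorem, $[F]^2$ and $S(F)^2$ are the integrals of $\|\widehat{F'}(\xi)\|^2$ against the symbols

$$m_1(\xi)=\alpha\int_\delta^\infty\Big(1-\frac{\sin^2(h\xi)}{(h\xi)^2}\Big)\frac{dh}{h^{1+2\alpha}},\qquad m_2(\xi)=\int_0^\infty\frac{4(1-\cos y)^2}{y^3}\max\Big(\frac y{|\xi|},\delta\Big)^{-2\alpha}dy.$$

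Let $\ell:=\max(\delta,1/|\xi|)$. The bracket in $m_1$ is at most $\min(1,h^2\xi^2)$, and it is at least $\frac34$ for $h\ge2\ell$. Hence $\frac14\ell^{-2\alpha}\le m_1(\xi)\le\ell^{-2\alpha}$.

The ratio $\max(y/|\xi|,\delta)/\ell$ lies between $\min(1,y)$ and $\max(1,y)$. Since $2\alpha\le\frac12$, the product $\ell^{2\alpha}m_2(\xi)$ also lies between two positive absolute constants. This proves (13). Both symbols are bounded, so the seminorms are finite for admissible functions.

## References

[1] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Communications in Mathematical Physics*, 81:89–96, 1981.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2:183–202, 2009.

[3] R. Bhatia. *Matrix Analysis*. Springer, New York, 1997.

[4] J. F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

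[5] G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97:351–360, 1991.

[6] J.-F. Cai, E. J. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20:1956–1982, 2010.

[7] E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57:2342–2359, 2011.

[8] R. Ciak, B. Shafei, and G. Steidl. Homogeneous penalizers and constraints in convex image restoration. *Journal of Mathematical Imaging and Vision*, 47:210–230, 2013.

[9] Q. Dong, P. Grigas, and V. Gupta. Beyond discretization: learning the optimal solution path. arXiv:2410.14885, 2024.

[10] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95:21–31, 1985.

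[11] J. Giesen, M. Jaggi, and S. Laue. Regularization paths with guarantees for convex semidefinite optimization. In *Proceedings of AISTATS*, 2012.

[12] J. Giesen, J. K. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. In *Advances in Neural Information Processing Systems*, 2012.

[13] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. In *Proceedings of ICML*, 2012.

[14] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Annali della Scuola Normale Superiore di Pisa*, 17:189–206, 1963. (The absorption argument in Theorem 3.2 follows the pattern of this paper.)

[15] R. Musina and A. I. Nazarov. A note on truncations in fractional Sobolev spaces. arXiv:1701.04425, 2017.

[16] E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. In *Proceedings of ICML*, 2019.

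[17] S. Negahban and M. J. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Annals of Statistics*, 39:1069–1097, 2011.

[18] Y. Nesterov and M. J. Todd. Self-scaled barriers and interior-point methods for convex programming. *Mathematics of Operations Research*, 22:1–42, 1997.

[19] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, 33:57–66, 1992.

[20] D. Sun and J. Sun. Semismooth matrix-valued functions. *Mathematics of Operations Research*, 27:150–169, 2002.

[21] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of COLT*, 2016.
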